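# Exact Convergence Rates of the Sigmoidal Approximation for Chance-Constrained Nonlinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Zavala proved that their sigmoidal (SigVaR) approximation of a chance-constrained program converges as its parameter $\mu$ grows. Their theorem assumes a Lipschitz distribution function and a constraint qualification, and it gives no rate. We remove both assumptions and determine the error. For every distribution, and for almost every risk level and threshold, the optimal value is overestimated by $(b/\theta+o(1))\log\mu/\mu$. Here $b$ is the shadow price of the threshold and $\theta$ is the scale parameter of the method. For almost every linear perturbation of the objective, the solutions converge to a single point at rate $o(\sqrt{\log\mu/\mu})$. This rate cannot be improved, even for a linear chance constraint in two variables. We also obtain rates at a prescribed threshold, an asymptotically exact stopping test, and a joint expansion in the approximation parameters and the sample size.

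## 1 Problem Definition and Setting

Our subject is the following chance-constrained program (CC-P), with risk level $\alpha$ and threshold $t$:
$$
\min_{x\in\mathcal X}\ \varphi(x)\qquad\text{s.t.}\qquad \mathbb P\big(f(x,\Xi)\le t\big)\ge 1-\alpha .
$$
The set $\mathcal X\subset\mathbb R^n$ is nonempty and compact, $\varphi$ is continuous, and $f(x,\xi)$ is continuous in $x$ and measurable in $\xi$. These are the only standing assumptions. In particular, the law of $\Xi$ is arbitrary, and joint chance constraints are covered by taking $f=\max_i f_i$.

Write $Z(x):=f(x,\Xi)$ and $G_x(s):=\mathbb P(Z(x)>s)$, so that the constraint reads $G_x(t)\le\alpha$. The feasible set, optimal value and solution set are $\mathcal X(\alpha,t)$, $\varphi^*(\alpha,t)$ and $S^*(\alpha,t)$. They are defined for all real $\alpha,t$, with $\min\emptyset=+\infty$. A pair $(\alpha,t)\in(0,1)\times\mathbb R$ is *feasible* if $\mathcal X(\alpha,t)\neq\emptyset$. "Almost every" refers to Lebesgue measure.

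Nonlinear programming solvers can be applied to CC-P once the indicator function in the constraint is replaced by a continuous surrogate. Examples are the difference-of-convex (DC) approximation [9], the smooth inner and outer approximations of [6], and the SigVaR approximation of Cao and Zavala [1]. These works prove convergence of optimal values and solutions. The authors of [13] let the sample size and the smoothing parameter vary together. They prove convergence when every $Z(x)$ has a continuous law and some solution is a limit of strictly feasible points. Consistency results for efficient frontiers and stationary points appear in [10] and [3]. These convergence theorems are qualitative.

Rates are available from stability theory, at the cost of further hypotheses. The results of [7, 8] use metric regularity, generalized concavity and growth conditions. Those of [17] concern relaxed problems and use metric subregularity and a bound on Minkowski content. Such results bound the error from above and do not identify its leading term.

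In this work we find the leading term for SigVaR under the standing assumptions alone. The approximation has two parameters $\mu,\tau$. For almost every feasible pair we prove that its optimal value satisfies
$$
\varphi^{\mu,\tau}(\alpha,t)-\varphi^*(\alpha,t)= b\,\frac{\log(2+\mu)}{\tau}+\frac{2a\alpha}{\mu}+o\!\left(\frac{\log(2+\mu)}{\tau}+\frac1\mu\right), \tag{1}
$$
where $(a,b):=-\nabla\varphi^*(\alpha,t)$. This holds even if the surrogate constraint function fails to converge pointwise to $G_x(t)$, as can happen when there are atoms. We then derive the sharp convergence rate of the solutions. At a prescribed threshold, the Lipschitz assumption of [1] alone gives the rate $O(\log\mu/\mu)$ for almost every $\alpha$. Examples show that the exceptional null sets cannot be dropped.

Two general ideas are borrowed. Replacing constraint qualifications by generic parameters is classical for smooth programs [15] and has been extended to semialgebraic ones [4]. Our constraint function need not belong to either class. Working at points where a monotone value function is differentiable is known as Struwe's monotonicity trick [16], and it quickly gives the upper bound in (1). The main new step is the matching lower bound. It rests on an integral estimate (Lemma 2) that depends neither on the distribution nor on the dimension.

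Section 2 recalls SigVaR and the results we use. Section 3 proves the convergence theorems. Section 4 treats parameter selection, stopping and sampling. Section 5 establishes sharpness, and Section 6 concludes.

## 2 Review on the SigVaR Approximation

### 2.1 Definition and Known Convergence

For $\mu\ge1$ and $\tau>0$, let
$$
\psi(z):=\left[2\,\frac{1+\mu}{\mu+e^{-\tau z}}-1\right]_+,\qquad \Psi_x(s):=\mathbb E\big[\psi(Z(x)-s)\big].
$$
Problem SigVaR-P minimizes $\varphi$ over $\mathcal X^{\mu,\tau}(\alpha,t):=\{x\in\mathcal X:\Psi_x(t)\le\alpha\}$. Its optimal value and solution set are $\varphi^{\mu,\tau}(\alpha,t)$ and $S^{\mu,\tau}(\alpha,t)$.

The function $\psi$ is nondecreasing, takes values in $[0,3]$, equals $1$ at $0$, and exceeds $1$ on $(0,\infty)$. Hence $\mathcal X^{\mu,\tau}(\alpha,t)\subseteq\mathcal X(\alpha,t)$. By Fatou's lemma, $G_x(s)$ is lower semicontinuous in $(x,s)$. By dominated convergence, $\Psi_x(s)$ is continuous in $(x,s,\mu,\tau)$. All feasible sets are therefore compact.

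We use the abbreviations
$$
\delta:=\frac{\log(2+\mu)}{\tau},\qquad \kappa:=\frac{\mu}{\mu+2},\qquad \eta:=\delta+\frac1\mu .
$$
The limit $\eta\to0$ forces $\mu,\tau\to\infty$ and $1/\tau=o(\delta)$. The *standard schedule* of [1] is $\tau=\theta(1+\mu)$ with $\theta>0$ fixed. Along it, $\eta\sim\delta\sim\log\mu/(\theta\mu)$.

The main result of [1] takes $t=0$ and uses two hypotheses. We impose neither unless we say so.

**Assumption 1.** For every $x\in\mathcal X$, the function $G_x$ is Lipschitz on a fixed neighborhood of $0$.

**Assumption 2.** $\mathcal X(\alpha,0)=\operatorname{cl}\{x\in\mathcal X: G_x(0)<\alpha\}$.

Under both, and along the standard schedule, [1, Theorem 3] states that
$$
\varphi^{\mu,\tau}(\alpha,0)\to\varphi^*(\alpha,0),\qquad \limsup S^{\mu,\tau}(\alpha,0)\subseteq S^*(\alpha,0). \tag{2}
$$

### 2.2 Differentiability Theorems

Besides standard measure theory and the inequalities of Hoeffding and Bernstein, we use two results.

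**Fact 1** (Chabrillac and Crouzeix [2]). A function $\mathbb R^2\to\mathbb R$ that is nonincreasing in each variable is Fréchet differentiable almost everywhere.

**Fact 2** (Alexandrov; see [5, Section 6.4]). A concave function $V:\mathbb R^n\to\mathbb R$ has a second-order Taylor expansion at almost every point.

## 3 Convergence of the SigVaR Approximation

We compare SigVaR-P with CC-P and with an auxiliary problem. For $h>0$, define
$$
w_h(\alpha,t):=\min\Big\{\varphi(x):\ x\in\mathcal X,\ \int_0^\infty G_x(t+hu)\,e^{-u}\,du\le\alpha\Big\}.
$$
The feasible set is again compact by Fatou's lemma. The value $w_h(\alpha,t)$ is nonincreasing in each of $h$, $\alpha$ and $t$.

**Lemma 1.** There is a random variable $W\ge0$, with a density that depends only on $\mu$, such that $\mathbb P(W>u)\le e^{-u/4}$ for $u\geq 0$ and
$$
\kappa\,\Psi_x(t)=\mathbb E\big[G_x(t-\delta+W/\tau)\big]. \tag{3}
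$$
Consequently,
$$
w_{4/\tau}(\kappa\alpha,t-\delta)\ \le\ \varphi^{\mu,\tau}(\alpha,t)\ \le\ \varphi^*(\kappa\alpha,t-\delta). \tag{4}
$$

*Proof.* Put $z=-\delta+u/\tau$, so that $e^{-\tau z}=(2+\mu)e^{-u}$. Then $\psi(z)=0$ for $u\le0$. For $u\ge0$,
$$
\kappa\,\psi(z)=H(u):=\frac{\mu(1-e^{-u})}{\mu+(2+\mu)e^{-u}},\qquad 
\frac{H'(u)}{1-H(u)}=\frac{\mu}{\mu+(2+\mu)e^{-u}}\ge\frac14 .
$$
Thus $H$ is a distribution function with $1-H(u)\le e^{-u/4}$. Let $W$ have this law and be independent of $\Xi$. Then $\kappa\Psi_x(t)=\mathbb P\big(W<\tau(Z(x)-t+\delta)\big)$, which is (3).

Since $G_x$ is nonincreasing, the right side of (3) lies between $\int_0^\infty G_x(t-\delta+4u/\tau)e^{-u}du$ and $G_x(t-\delta)$. This gives (4). $\square$

SigVaR therefore lowers the risk level to $\kappa\alpha$, lowers the threshold by $\delta$, and adds the noise $W/\tau$ to the threshold. The noise is typically much smaller than $\delta$. However, it is unbounded, and a decision with an irregular distribution might profit from its tail. The next lemma shows that this can happen only for a small set of pairs $(\alpha,t)$.

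Set $\bar\varphi:=1+\max_{\mathcal X}\varphi$, $D:=\bar\varphi-\min_{\mathcal X}\varphi$ and $v:=\min\{\varphi^*,\bar\varphi\}$.

**Lemma 2.** For all $h>0$ and $k\ge0$,
$$
\int_{\mathbb R^2}\big[v(\alpha,t+kh)-w_h(\alpha,t)\big]_+\,d\alpha\,dt\ \le\ D\,h\,e^{-k}.
$$

*Proof.* The integrand is the length of the set of $y\in[\min_{\mathcal X}\varphi,\bar\varphi)$ for which
$$
w_h(\alpha,t)\le y<v(\alpha,t+kh). \tag{5}
$$
By Tonelli's theorem it suffices to fix $y$ and show that the pairs satisfying (5) have area at most $he^{-k}$.

Consider the least risk attainable at cost $y$, that is, the efficient frontier used in [10]:
$$
G(s):=\inf\{G_x(s):x\in\mathcal X,\ \varphi(x)\le y\}.
$$
This function is nonincreasing with values in $[0,1]$. The first inequality in (5) gives $\alpha\ge\int_0^\infty G(t+hu)e^{-u}du$. The second implies that no $x$ with $\varphi(x)\le y$ belongs to $\mathcal X(\alpha,t+kh)$, so $\alpha\le G(t+kh)$. The area is therefore at most
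$$
\begin{aligned}
\int_{\mathbb R}\Big[\int_0^\infty\big(G(t+kh)-G(t+hu)\big)e^{-u}du\Big]_+dt
&\le\int_k^\infty\!\int_{\mathbb R}\big(G(t+kh)-G(t+hu)\big)\,dt\ e^{-u}du\\
&\le\int_k^\infty h(u-k)e^{-u}du\\
&=he^{-k}.
\end{aligned}
$$
The first step discards the range $u<k$, where the integrand is nonpositive. The second uses $\int_{\mathbb R}(G(s)-G(s+\ell))\,ds\le\ell$ for $\ell\ge0$. $\square$

### 3.1 Relationship with the Optimal Value of CC-P

We allow SigVaR-P to be solved at a pair $(\beta,s)$ near $(\alpha,t)$, as Section 4 will require. Put
$$
\varepsilon:=\eta+|\beta-\alpha|+|s-t| .
$$
We can now state the main theorem.

**Theorem 1.** For almost every feasible pair $(\alpha,t)$, the function $\varphi^*$ is finite near $(\alpha,t)$ and differentiable at that point. With $(a,b):=-\nabla\varphi^*(\alpha,t)\ge0$,
$$
\varphi^{\mu,\tau}(\beta,s)=\varphi^*(\alpha,t)+a\Big(\alpha-\beta+\frac{2\alpha}{\mu}\Big)+b\,(t-s+\delta)+o(\varepsilon)\qquad\text{as }\varepsilon\to0. \tag{6}
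$$
In particular (1) holds, and along the standard schedule
$$
\lim_{\mu\to\infty}\frac{\mu}{\log\mu}\Big(\varphi^{\mu,\tau}(\alpha,t)-\varphi^*(\alpha,t)\Big)=\frac b\theta .
$$

*Proof.* We first choose the exceptional set. For integers $j\ge1$, let
$$
h_j:=4e^{-j},\qquad r_j:=je^{-j},\qquad R_j(\alpha,t):=\big[v(\alpha,t+\sqrt j\,h_j)-w_{h_j}(\alpha,t)\big]_+ .
$$
For rational $p,q$, Lemma 2 and translation invariance give
$$
\int_{\mathbb R^2}\sum_{j\ge1}\frac{R_j(\alpha+pr_j,\,t+qr_j)}{r_j}\,d\alpha\,dt\le4D\sum_{j\ge1}\frac{e^{-\sqrt j}}{j}<\infty .
$$
Hence almost every $(\alpha,t)$ satisfies $R_j(\alpha+pr_j,t+qr_j)=o(r_j)$ for all rational $p,q$. By Fact 1, $v$ is differentiable almost everywhere. Fix a feasible pair with both properties.

Since $v$ is continuous at this pair and $v(\alpha,t)<\bar\varphi$, we have $v=\varphi^*$ nearby. Since $\sqrt j\,h_j=o(r_j)$, each rational $(p,q)$ satisfies
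$$
w_{h_j}(\alpha+pr_j,\,t+qr_j)\ge\varphi^*(\alpha,t)-(ap+bq)\,r_j-o(r_j). \tag{7}
$$

Now let $d_1:=\kappa\beta-\alpha$ and $d_2:=s-\delta-t$. For small $\varepsilon$ we have $|d_1|,|d_2|\le2\varepsilon$ and $d_1=\beta-\alpha-2\alpha/\mu+O(\varepsilon^2)$. Thus (6) is equivalent to
$$
\varphi^{\mu,\tau}(\beta,s)=\varphi^*(\alpha,t)-ad_1-bd_2+o(\varepsilon).
$$
The inequality "$\le$" follows from (4) and differentiability.

For "$\ge$", let $j$ be the largest integer with $r_j\ge2\varepsilon$. Then $j\to\infty$ as $\varepsilon\to0$, and $r_j\le e\,r_{j+1}<2e\varepsilon$.

We claim that $h_j\ge4/\tau$. If $\mu\ge\sqrt\tau$, then $2\delta\ge\log\tau/\tau$. Otherwise $1/\mu>\tau^{-1/2}\ge\log\tau/\tau$. In both cases $je^{-j}\ge2\varepsilon\ge\log\tau/\tau$. The function $ue^{-u}$ decreases strictly on $[1,\infty)$, and $\log\tau\ge1$ for small $\varepsilon$. Hence $j\le\log\tau$, which proves the claim.

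Fix an integer $m\ge1$, and round $d_1/r_j$ and $d_2/r_j$ up to multiples $p$ and $q$ of $1/m$. Then
$$
\begin{aligned}
\varphi^{\mu,\tau}(\beta,s)&\ge w_{4/\tau}(\alpha+d_1,\,t+d_2)\\
&\ge w_{h_j}(\alpha+pr_j,\,t+qr_j)\\
&\ge\varphi^*(\alpha,t)-ad_1-bd_2-\frac{2e(a+b)}{m}\,\varepsilon-o(\varepsilon).
\end{aligned}
$$
These steps use (4), the monotonicity of $w$, and (7), in that order. Only finitely many pairs $(p,q)\in[-1,1]^2$ occur, so (7) is uniform over them. Since $m$ is arbitrary, (6) follows. $\square$

We call a feasible pair *typical* if it satisfies the conclusions of Theorem 1.

### 3.2 Relationship with the Solutions of CC-P

Solutions need not be unique, so we consider the objectives $\varphi_c(x):=\varphi(x)+c^\top x$ for $c\in\mathbb R^n$. A subscript $c$ marks the corresponding values and solution sets.

It is well known that Fact 2 yields quadratic growth for almost every $c$. Combined with (1), this gives a solution error $O(\sqrt\eta)$. The exact expansion gives more, because its leading term is nearly the same for most nearby $c$. The effect resembles Krylov's parabolic version of Alexandrov's theorem [11], which we do not need.

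**Theorem 2.** For almost every feasible $(\alpha,t)$, the following holds for almost every $c$. The pair is typical for $\varphi_c$, the set $S_c^*(\alpha,t)$ is a single point $x^*$, and there is $M<\infty$ such that
$$
\|x-x^*\|^2\le M\big(\varphi_c(x)-\varphi_c^{\mu,\tau}(\beta,s)\big)+o(\varepsilon) \tag{8}
$$
uniformly over $x\in\mathcal X^{\mu,\tau}(\beta,s)$. In particular,
$$
\sup_{x\in S_c^{\mu,\tau}(\alpha,t)}\|x-x^*\|=o(\sqrt\eta),
$$
which is $o(\sqrt{\log\mu/\mu})$ along the standard schedule.

*Proof.* We begin with measurability. Both optimal values are lower semicontinuous jointly in $c$ and their other parameters, and so are Borel. The coefficients $a,b$ are limits of difference quotients where they exist. Differentiability and (6) each state that the supremum of a Borel remainder, taken over a shrinking set of auxiliary variables, tends to zero. The strict superlevel sets of such suprema are projections of Borel sets. The suprema are therefore Lebesgue measurable, both in $(c,\alpha,t)$ and in $c$ alone.

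Theorem 1 and Fubini's theorem now show that almost every feasible pair is typical for almost every $c$. Fix such a pair and write
$$
V(c):=\varphi_c^*(\alpha,t),\qquad \tilde V(c):=\varphi_c^{\mu,\tau}(\beta,s).
$$
The function $V$ is finite and concave. By the theorems of Egorov and Lusin, almost all of $\mathbb R^n$ is covered by countably many compact sets $E$ on which (6) is uniform in $c$ and $a,b$ are continuous in $c$. It suffices to treat a point $c\in E$ that is a density point of $E$ and at which Fact 2 applies to $V$.

Every $x\in S_c^*(\alpha,t)$ satisfies $V(c+u)\le V(c)+u^\top x$ for all $u$. Hence $x=x^*:=\nabla V(c)$. Our choice of $c$ also provides $K,r_0>0$ such that:

- $V(c+u)\ge V(c)+u^\top x^*-K\|u\|^2$ whenever $\|u\|\le2r_0$;
- for every $r\in(0,r_0]$ and every unit vector $\mathbf e$, the ball of radius $r/2$ about $c+r\mathbf e$ meets $E$.

Let $\rho(r)$ be the supremum of $|a(c')-a(c)|+|b(c')-b(c)|$ over $c'\in E$ with $\|c'-c\|\le r$. This function is bounded and tends to zero with $r$.

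Take $x\in\mathcal X^{\mu,\tau}(\beta,s)$ with $d:=\|x-x^*\|>0$, and put $g:=\varphi_c(x)-\tilde V(c)$. If $c+u\in E$ and $\|u\|\le2r_0$, then
$$
\begin{aligned}
g+u^\top x&\ge\tilde V(c+u)-\tilde V(c)\\
&\ge V(c+u)-V(c)-2\varepsilon\rho(\|u\|)-o(\varepsilon)\\
&\ge u^\top x^*-K\|u\|^2-2\varepsilon\rho(\|u\|)-o(\varepsilon).
\end{aligned}
$$
The first step holds because $x$ is feasible for every objective. The second applies (6) at $c$ and at $c+u$. The remainder does not depend on $x$ or $u$.

Let $\gamma:=\min\{1/(9K),\ r_0/(1+\operatorname{diam}\mathcal X)\}$. Choose $u$ with $c+u\in E$ and $\|u-\gamma(x^*-x)\|\le\gamma d/2$. Then $u^\top(x^*-x)\ge\gamma d^2/2$ and $K\|u\|^2\le\gamma d^2/4$. Therefore
$$
\frac\gamma4\,d^2\le g+2\varepsilon\rho(2\gamma d)+o(\varepsilon).
$$
If $d\le\varepsilon^{1/4}$, the middle term on the right is $o(\varepsilon)$. If $d>\varepsilon^{1/4}$, it is at most $2\sqrt\varepsilon\,d^2\sup\rho$, which is below $\gamma d^2/8$ for small $\varepsilon$. This proves (8) with $M=8/\gamma$. $\square$

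Because $\mathcal X$ is an arbitrary compact set, the result localizes. A qualitative statement of this kind is [10, Proposition 4].

**Corollary 1.** For almost every feasible $(\alpha,t)$ and then almost every $c$, each local minimizer of CC-P with objective $\varphi_c$ lies within $o(\sqrt\eta)$ of a local minimizer of SigVaR-P.

*Proof.* Apply Theorem 2 to the countably many nonempty sets $\mathcal X\cap B$, where $B$ is a closed ball with rational center and radius. Each local minimizer solves one of these restricted problems and lies in the interior of its ball. For small $\eta$, the restricted SigVaR solutions also lie in that interior. They are therefore local minimizers of SigVaR-P. $\square$

### 3.3 Relationship with CC-P at a Prescribed Threshold

We now fix $t=0$, as in [1], and drop it from the notation. Some hypothesis is then needed, since $f\equiv0$ makes SigVaR-P infeasible for all $\alpha<1$. To obtain a rate, a one-sided condition at a single solution is enough. Define
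$$
p(x):=\limsup_{h\downarrow0}\frac{\mathbb P(-h<Z(x)\le0)}{h},\qquad p^*(\alpha):=\inf_{x\in S^*(\alpha)}p(x),
$$
and let $a:=-d\varphi^*/d\alpha$ where the derivative exists. Assumption 1 makes $p$ finite everywhere, although not necessarily bounded.

**Theorem 3.** Let $\eta\to0$.

(i) Suppose that $\mathbb P(Z(x)=0)=0$ for all $x$. Then $\varphi^{\mu,\tau}(\alpha)\to\varphi^*(\alpha-)$ for every $\alpha\in(0,1]$. If $\mathcal X(\alpha)\ne\emptyset$, then (2) holds if and only if $\varphi^*$ is left continuous at $\alpha$.

(ii) For almost every $\alpha\in(0,1)$ with $p^*(\alpha)<\infty$,
$$
0\le\varphi^{\mu,\tau}(\alpha)-\varphi^*(\alpha)\le a\Big(p^*(\alpha)\,\delta+\frac{2\alpha}\mu\Big)+o(\eta). \tag{9}
$$

(iii) Suppose that $Z(x)$ has a density on a fixed neighborhood of $0$ that is jointly continuous in $(x,z)$. Then, for the same $\alpha$, the upper bound in (9) is an equality. If also $a>0$, then along the standard schedule
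$$
\limsup S^{\mu,\tau}(\alpha)\subseteq\operatorname*{arg\,min}_{x\in S^*(\alpha)}p(x).
$$

*Proof.* (i) Note that $\varphi^*(\alpha-)=\inf\{\varphi(x):x\in\mathcal X,\ G_x(0)<\alpha\}$. Since $\psi>1$ on $(0,\infty)$ and $\alpha>0$, every SigVaR-feasible point has $G_x(0)<\alpha$. Conversely, suppose that $G_x(0)<\alpha$. By (3), $\Psi_x(0)\le G_x(-\delta)/\kappa\to G_x(0)$, so $x$ is eventually SigVaR-feasible. This proves the limit. Cluster points of SigVaR solutions lie in the closed set $\mathcal X(\alpha)$, so they are optimal whenever the values converge to $\varphi^*(\alpha)$.

(ii) For rational $q>0$ and integer $m\ge1$, let $A_{q,m}$ be the set of levels $\beta$ at which some $x\in S^*(\beta)$ satisfies
$$
\mathbb P(-h<Z(x)\le0)\le qh\qquad\text{for all }h\in(0,1/m].
$$
Outside a null set of feasible levels $\alpha$, the derivative $a$ exists and $\alpha$ is a density point of $\operatorname{cl}A_{q,m}$ whenever $\alpha\in A_{q,m}$. Fix such an $\alpha$ and a rational $q>p^*(\alpha)$. Then $\alpha\in A_{q,m}$ for some $m$. By density there are levels $\beta\in A_{q,m}$ with
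$$
\kappa\alpha-q\delta-o(\eta)\le\beta\le\kappa\alpha-q\delta .
$$
For $\delta\le1/m$, the associated solution satisfies $G_x(-\delta)\le\beta+q\delta\le\kappa\alpha$. By (4),
$$
\varphi^{\mu,\tau}(\alpha)\le\varphi^*(\beta)=\varphi^*(\alpha)+a\,(q\delta+2\alpha/\mu)+o(\eta).
$$
Letting $q\downarrow p^*(\alpha)$ gives (9).

(iii) Here $p$ is continuous, and $|G_x(s)-G_x(0)+p(x)s|\le|s|\rho(|s|)$ for all $x$ and $s$, where $\rho$ is bounded and $\rho(0+)=0$. The variable $T:=-\delta+W/\tau$ satisfies $\mathbb E T=-\delta+o(\delta)$ and $\mathbb E T^2=O(\delta^2)$. By (3) and the Cauchy–Schwarz inequality,
$$
\kappa\Psi_x(0)=G_x(0)+p(x)\delta+o(\delta)\qquad\text{uniformly in }x .
$$
Every $x\in S^{\mu,\tau}(\alpha)$ is thus feasible for CC-P at level $\kappa\alpha-p(x)\delta+o(\delta)$. It follows that
$$
\varphi^{\mu,\tau}(\alpha)\ge\varphi^*(\alpha)+a\big(p(x)\delta+2\alpha/\mu\big)-o(\eta). \tag{10}
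$$
By (ii), all cluster points of these solutions belong to $S^*(\alpha)$. Hence $\liminf p(x)\ge p^*(\alpha)$, and equality holds in (9). If $a>0$ and $\eta\sim\delta$, comparing (9) with (10) also gives $\limsup p(x)\le p^*(\alpha)$. $\square$

Assumption 2 implies left continuity of $\varphi^*$, so part (i) contains [1, Theorem 3]. Left continuity is a restatement of the hypothesis used in [13, Theorem 3.5], and we claim no novelty for its sufficiency. Parts (ii) and (iii) add the rate, the constant, and a restriction on which solutions can arise as limits.

## 4 Computational Implementation

The largest slope of $\psi$ is $(1+\mu)\tau/(2\mu)\sim\tau/2$, so $\tau$ governs the numerical difficulty of SigVaR-P. Theorem 1 determines the accuracy attainable for a given $\tau$. It also shows that a second solve measures the error. Bracketing the optimum between inner and outer approximations is the idea of [6]; the point here is that the bracket is asymptotically exact.

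**Corollary 2.** Let $(\alpha,t)$ be typical and let $\eta\to0$.

(i) If $a,b>0$, then for any relation between $\mu$ and $\tau$,
$$
\varphi^{\mu,\tau}(\alpha,t)-\varphi^*(\alpha,t)\ge(b-o(1))\frac{\log\tau}{\tau}.
$$
The standard schedule attains this bound.

(ii) The gap $\varphi^{\mu,\tau}(\alpha,t)-\varphi^{\mu,\tau}(\alpha/\kappa,\,t+\delta)$ is an upper bound on $\varphi^{\mu,\tau}(\alpha,t)-\varphi^*(\alpha,t)$ and exceeds it by $o(\eta)$.

*Proof.* (i) The error equals $(1+o(1))(b\delta+2a\alpha/\mu)$. Fix $\gamma\in(0,1)$. If $\mu\ge\tau^{1-\gamma}$, then $\delta\ge(1-\gamma)\log\tau/\tau$. Otherwise $1/\mu>\tau^{\gamma-1}$, which is of larger order than $\log\tau/\tau$. Along the standard schedule, $\delta\sim\log\tau/\tau$ and $1/\mu=o(\delta)$.

(ii) By (4), $\varphi^{\mu,\tau}(\alpha/\kappa,t+\delta)\le\varphi^*(\alpha,t)$. Both first-order terms of (6) vanish at $\beta=\alpha/\kappa=\alpha+2\alpha/\mu$ and $s=t+\delta$. $\square$

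For comparison, the DC surrogate with slope $\tau/2$ is bounded by the indicator of $(-2/\tau,\infty)$. Its error is therefore at most $(2b+o(1))/\tau$. When $a,b>0$, SigVaR is more conservative at equal slope by a factor of at least $(\tfrac12-o(1))\log\tau$.

In practice one solves the sample average approximation (SAA). Let $\xi_1,\dots,\xi_N$ be independent copies of $\Xi$, and put
$$
\hat\Psi_x(s):=\frac1N\sum_{i=1}^N\psi\big(f(x,\xi_i)-s\big).
$$
Let $\hat\varphi_N$ and $\hat S_N$ be the value and solution set of $\min\{\varphi_c(x):x\in\mathcal X,\ \hat\Psi_x(t)\le\alpha\}$. The next result is an expansion of the kind introduced in [14], in which the smoothing and sampling errors appear together. The use of a net with a shifted threshold follows [12].

**Theorem 4.** Suppose that $|f(x,\xi)-f(x',\xi)|\le L(\xi)\|x-x'\|$ on $\mathcal X$, with $\mathbb E L(\Xi)<\infty$. Let $(\alpha,t,c)$ satisfy the conclusions of Theorem 2. Let $\mu,\tau$ depend deterministically on $N$, with $\eta\to0$. Define
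$$
\Delta_N:=\frac1N\sum_{i=1}^N\mathbf 1\{f(x^*,\xi_i)>t\}-G_{x^*}(t),
$$
and let $\nu_N:=N^{-1/2}$ if $a>0$ and $\nu_N:=\sqrt{\log N/N}$ if $a=0$. Then
$$
\hat\varphi_N=\varphi_c^*(\alpha,t)+b\delta+\frac{2a\alpha}{\mu}+a\Delta_N+o_{\mathbb P}(\eta+\nu_N),\qquad
\sup_{x\in\hat S_N}\|x-x^*\|^2=o_{\mathbb P}(\eta+\nu_N).
$$
If $a>0$, then $G_{x^*}(t)=\alpha$.

*Proof.* We write "w.h.p." for "with probability tending to one". The letter $C$ denotes constants independent of $N$, and $\ell_N:=\sqrt{\log N/N}$.

It suffices to find random levels $\beta_\pm$ such that, w.h.p.,
$$
\hat S_N\subseteq\mathcal X^{\mu,\tau}(\beta_+,\,t+2/N),\qquad\hat\varphi_N\le\varphi_c^{\mu,\tau}(\beta_-,t), \tag{11}
$$
and such that
$$
\beta_\pm-\alpha=O_{\mathbb P}(\eta+\nu_N),\qquad a(\beta_\pm-\alpha+\Delta_N)=o_{\mathbb P}(\eta+\nu_N). \tag{12}
$$
Indeed, (11) places $\hat\varphi_N$ between two SigVaR values. By (6) and (12), both have the asserted expansion. Applying (8) at $(\beta_+,t+2/N)$ then gives the bound on $\hat S_N$.

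*Step 1: a coarse bound.* Take an $N^{-3}$-net of $\mathcal X$, contained in $\mathcal X$, with $O(N^{3n})$ points. Let $\bar x$ be a net point nearest to $x$. Since $\mathbb P(L(\Xi)>N^2)\le C/N^2$, w.h.p. all $L(\xi_i)\le N^2$. Then, for all $x\in\mathcal X$,
$$
\hat\Psi_{\bar x}(t+1/N)\le\hat\Psi_x(t),\qquad\Psi_x(t+2/N)\le\Psi_{\bar x}(t+1/N)+C/N^2. \tag{13}
$$
By Hoeffding's inequality and a union bound, w.h.p. $|\hat\Psi-\Psi|\le C\ell_N$ at all net points with threshold $t+1/N$. Also, a deterministically chosen point of $S_c^{\mu,\tau}(\alpha-\ell_N,t)$ is w.h.p. feasible for the SAA. Thus (11) holds with $\beta_+=\alpha+C\ell_N$ and $\beta_-=\alpha-\ell_N$.

These levels satisfy (12) if $a=0$. They also satisfy it along the indices with $\eta>N^{-1/4}$. We may therefore assume that $a>0$ and $\eta\le N^{-1/4}$. With the same levels, (6) and (8) give $\sup_{\hat S_N}\|x-x^*\|^2=o(N^{-1/4})$ w.h.p.

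*Step 2: the distribution at the solution.* Let $K:=1+b/a$. For small $h>0$,
$$
\varphi_c^*(\alpha-Kh,\,t+h)=\varphi_c(x^*)+ah+o(h)>\varphi_c(x^*).
$$
Hence $x^*$ is infeasible at this pair, which means that $G_{x^*}(t+h)>\alpha-Kh$. Together with $G_{x^*}(t)\le\alpha$, this yields
$$
G_{x^*}(t)=\alpha,\qquad\mathbb P\big(t<Z(x^*)\le t+h\big)\le Kh. \tag{14}
$$

*Step 3: a local bound.* Call $(x,s)$ *admissible* if
$$
\|x-x^*\|\le N^{-1/8},\qquad s\in\{t,\,t+1/N\},\qquad \Psi_x(s)\le\alpha+N^{-1/4}.
$$
For such a pair, put $Y:=\psi(Z(x)-s)-\mathbf 1\{Z(x^*)>t\}\in[-1,3]$.

If $Y<0$, then $Z(x^*)>t$ and $Z(x)<s$. In that case either $L(\Xi)>N^{1/16}$ or $t<Z(x^*)\le t+2N^{-1/16}$. By (14) and Markov's inequality, $\mathbb E[-Y]_+\le CN^{-1/16}$. We also have $\mathbb EY\le N^{-1/4}$. Hence
$$
\mathbb EY^2\le3\,\mathbb E|Y|=3\big(\mathbb EY+2\,\mathbb E[-Y]_+\big)\le CN^{-1/16}.
$$
Let $\zeta:=N^{-1/2-1/40}$. By Bernstein's inequality, the bound
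$$
\big|\hat\Psi_x(s)-\Psi_x(s)-\Delta_N\big|\le\zeta \tag{15}
$$
fails with probability at most $2\exp(-N^{1/80}/C)$. So w.h.p. it holds for all admissible pairs in any deterministic list of polynomial length.

We list the pairs $(\bar x,t+1/N)$ for all net points $\bar x$. We also list one pair $(x_\beta,t)$ with $x_\beta\in S_c^{\mu,\tau}(\beta,t)$ for each grid level $\beta\in\alpha+\mathbb Z/N$ with $|\beta-\alpha|\le\ell_N$. By (8), the latter pairs are admissible for large $N$.

By Step 1, w.h.p. $(\bar x,t+1/N)$ is admissible for every $x\in\hat S_N$. Then (13) and (15) give the first part of (11) with $\beta_+=\alpha-\Delta_N+2\zeta$.

Let $\beta_-$ be the largest point of $\alpha+\mathbb Z/N$ not exceeding $\alpha-\Delta_N-\zeta$. Since $\Delta_N=O_{\mathbb P}(N^{-1/2})$, this level is on the list w.h.p. By (15), $\hat\Psi_{x_{\beta_-}}(t)\le\alpha$, which gives the second part of (11). Both levels satisfy (12). $\square$

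For example, suppose that $a>0$, the standard schedule is used, and $\sqrt N\delta\to\lambda<\infty$. Then
$$
\sqrt N\,\big(\hat\varphi_N-\varphi_c^*(\alpha,t)\big)\ \Rightarrow\ \mathcal N\big(b\lambda,\ a^2\alpha(1-\alpha)\big).
$$
When $a,b>0$, the smoothing bias is negligible relative to the sampling error exactly when $\mu/(\sqrt N\log N)\to\infty$.

## 5 Analytical Studies

### 5.1 Uniform Example

The first example in [1] minimizes $x$ subject to $\mathbb P(\Xi\le x)\ge1-\alpha$, with $\Xi$ uniform on $[0,1]$. Here $\varphi^*(\alpha,t)=1-\alpha-t$, so $a=b=1$. At $\alpha=0.5$, $\mu=321$ and $\tau=662$, the two leading terms of (1) sum to $0.0087+0.0031=0.0118$. The values reported in [1] for 1,000 scenarios differ by $0.515-0.504=0.011$.

### 5.2 Exceptional Risk Levels

Convergence can fail at an exceptional level. Let $\mathcal X=[-2,2]$, $\varphi(x)=x$ and $f(x,\xi)=\xi-x$, with $\Xi$ uniform on $\{0,1\}$. Take $\alpha=1/2$ and $|t|<1$, so that $\varphi^*=-t$. Any $x<1-t$ has $\Psi_x(t)\ge\psi(1-x-t)/2>1/2$. Thus $\varphi^{\mu,\tau}\ge\varphi^*+1$ for all $\mu,\tau$.

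Even Assumptions 1 and 2 give no rate at an individual level. Let $\mathcal X=[0,1]$, $\varphi(x)=x$ and $f(x,\xi)=\xi-g(x)$. Here $\Xi$ is uniform on $[-2,2]$, and $g$ is smooth and strictly increasing, with $g(0)=0$ and $g(1)\le1$. Both assumptions hold at $(\alpha,t)=(1/2,0)$, where $\varphi^*=0$.

For $s\ge-2$ we have $G_x(s)\ge\frac12-\frac14(g(x)+s)$. By (3), SigVaR feasibility then requires $g(x)\ge\delta-4/\tau\ge\delta/2$ for small $\eta$. Hence $\varphi^{\mu,\tau}\ge g^{-1}(\delta/2)$. This tends to zero as slowly as desired if $g$ is flat enough at $0$.

### 5.3 Sharpness of the Solution Rate

We now show that the $o(\sqrt\eta)$ in Theorem 2 cannot be replaced by any prescribed faster rate, even after a null set is discarded. The construction is a lacunary series of Weierstrass type.

**Proposition 1.** Fix $\theta>0$ and a positive function $\omega$ with $\omega(\mu)\to0$ as $\mu\to\infty$. Let
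$$
x=(y,u)\in\mathcal X=[-1,1]^2,\qquad\varphi(x)=y^2+u,\qquad f(x,\xi)=\xi_1+\xi_2y-\xi_3u .
$$
There is a compactly supported law for $\Xi$ with the following property. Whenever $|c_1|$, $|c_2|$, $|\alpha-\frac12|$ and $|t|$ are below $1/50$, Assumptions 1 and 2 hold for $f-t$, CC-P with objective $\varphi_c$ has a unique solution $x^*$, and along the standard schedule
$$
\limsup_{\mu\to\infty}\frac{\operatorname{dist}\big(x^*,S_c^{\mu,\tau}(\alpha,t)\big)}{\omega(\mu)\sqrt\delta}=\infty .
$$

*Proof.* Along the standard schedule, $\delta$ decreases continuously to $0$. Choose integers $\lambda_1\ge20$ and $\lambda_k\ge8^k\lambda_{k-1}$ so large that, for both $\sigma\in\{\pi/2,\pi\}$, the equation $\delta=\sigma/\lambda_k^2$ has a solution $\mu_{k,\sigma}\ge k$ with $\omega(\mu_{k,\sigma})\le4^{-k}$.

The law of $\Xi$ is the following mixture.

- With probability $1/2$, $(\Xi_2,\Xi_3)=(0,1)$ and $\Xi_1$ is uniform on $[-\pi,\pi]$.
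- With probability $2^{-k-1}$, for $k\ge1$, $(\Xi_2,\Xi_3)=(1/\lambda_k,0)$ and $\Xi_1$ has density $(1+\cos(\lambda_k^2z))/(2\pi)$ on $[-\pi,\pi]$.

Every $Z(x)$ has a density bounded by $1/\pi$, so Assumption 1 holds. For $|s|\le2$, integration gives
$$
G_x(s)=\frac12-\frac{u+2s-A(y,s)}{4\pi},\qquad A(y,s):=\sum_{k\ge1}2^{-k}\Big(\frac y{\lambda_k}-\frac{\sin(\lambda_k^2s-\lambda_ky)}{\lambda_k^2}\Big).
$$
Let
$$
B(y,s):=\partial_yA(y,s)=\sum_{k\ge1}\frac{2^{-k}}{\lambda_k}\big(1+\cos(\lambda_k^2s-\lambda_ky)\big).
$$
Then $|A|,|B|\le0.1$ and $|\partial_yB|\le1$.

The chance constraint reads $u\ge A(y,t)-2t+4\pi(\frac12-\alpha)$. The right side lies in $(-0.4,0.4)$, so Assumption 2 holds. Eliminating $u$ leaves the strictly convex function $y^2+c_1y+(1+c_2)A(y,t)$, up to a constant. Its derivative changes sign on $(-1,1)$. Hence $x^*=(y^*,u^*)$ is unique, lies in the interior of $\mathcal X$, and satisfies
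$$
\frac{2y^*+c_1}{1+c_2}=-B(y^*,t). \tag{16}
$$

The value $\varphi_c^*$ is continuous at $(\alpha,t)$. By (4), the SigVaR values converge to it. The SigVaR solutions therefore converge to $x^*$ and are eventually interior.

Put $T:=t-\delta+W/\tau$. The function $G_x(s)$ is Lipschitz in $x$, uniformly in $s$. For fixed $x$, its mixture components are continuously differentiable near $x$ except at countably many $s$. Since $T$ has a density, $\Psi_x(t)$ is continuously differentiable in $x$, and (3) may be differentiated under the expectation. For large $\mu$ we have $\mathbb P(|T|>2)\le e^{-\tau/4}=O(\delta)$, and so
$$
4\pi\kappa\,\nabla_x\Psi_x(t)=\big(\mathbb EB(y,T),\,-1\big)+O(\delta).
$$
The Lagrange condition at a SigVaR solution $(y,u)$ therefore gives
$$
\frac{2y+c_1}{1+c_2}=-\mathbb EB(y,T)+O(\delta).
$$
Subtracting (16) and using $|\partial_yB|\le1$, we obtain
$$
\big|\mathbb EB(y^*,T)-B(y^*,t)\big|\le4|y-y^*|+O(\delta). \tag{17}
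$$

Now take $\mu=\mu_{k,\sigma}$ with $k$ large, so that $\mathbb E|T-t|\le2\delta$. We split the series on the left of (17) into three parts.

- The terms of index below $k$ contribute at most $2\delta\lambda_{k-1}=O(8^{-k}/\lambda_k)$.
- The terms of index above $k$ contribute at most $2/\lambda_{k+1}=O(8^{-k}/\lambda_k)$.
- Since $\lambda_k^2\,\mathbb EW/\tau\le4\sigma/\log(2+\mu)\to0$, the term of index $k$ equals
$$
\frac{2^{-k}}{\lambda_k}\big(\cos(\vartheta_k-\sigma)-\cos\vartheta_k+o(1)\big),\qquad\vartheta_k:=\lambda_k^2t-\lambda_ky^* .
$$

Choose $\sigma=\pi$ if $|\cos\vartheta_k|\ge1/4$, and $\sigma=\pi/2$ otherwise. In both cases $|\cos(\vartheta_k-\sigma)-\cos\vartheta_k|\ge1/2$. Since also $\delta=O(8^{-k}/\lambda_k)$, inequality (17) shows that for large $k$ every SigVaR solution satisfies
$$
|y-y^*|\ge\frac{2^{-k-4}}{\lambda_k}\ge2^{-k-5}\sqrt\delta\ge2^{k-5}\,\omega(\mu)\sqrt\delta .\qquad\square
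$$

## 6 Concluding Remarks

For almost every risk level and threshold, the conservatism of SigVaR is determined to first order by two shadow prices of the original problem. No density, convexity or constraint qualification is needed. The same expansion gives the sharp generic rate for the solutions and separates smoothing error from sampling error. When both prices are positive, it also shows that the schedule of Cao and Zavala is asymptotically optimal within the SigVaR family.

The results have two limitations. They exclude null sets of parameters, which Section 5.2 shows to be unavoidable. They also concern global solutions and the approximation of local minimizers, so they do not describe every stationary point that a local solver may return. Whether a comparable generic theory holds for such points is left open.

## References

1. Y. Cao, V. M. Zavala: A sigmoidal approximation for chance-constrained nonlinear programs. arXiv:2004.02402 (2020).
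2. Y. Chabrillac, J.-P. Crouzeix: Continuity and differentiability properties of monotone real functions of several real variables. Math. Program. Study 30 (1987).
3. Y. Cui, J. Liu, J.-S. Pang: Nonconvex and nonsmooth approaches for affine chance-constrained stochastic programs. arXiv:2203.00175 (2022).
4. D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. 26 (2016).
5. L. C. Evans, R. F. Gariepy: Measure Theory and Fine Properties of Functions. CRC Press (1992).
6. A. Geletu, A. Hoffmann, M. Klöppel, P. Li: An inner-outer approximation approach to chance constrained optimization. SIAM J. Optim. 27 (2017).
7. R. Henrion, W. Römisch: Metric regularity and quantitative stability in stochastic programs with probabilistic constraints. Math. Program. 84 (1999).
8. R. Henrion, W. Römisch: Hölder and Lipschitz stability of solution sets in programs with probabilistic constraints. Math. Program. 100 (2004).
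9. L. J. Hong, Y. Yang, L. Zhang: Sequential convex approximations to joint chance constrained programs: a Monte Carlo approach. Oper. Res. 59 (2011).
10. R. Kannan, J. Luedtke: A stochastic approximation method for approximating the efficient frontier of chance-constrained nonlinear programs. Math. Program. Comput. 13 (2021); arXiv:1812.07066.
11. N. V. Krylov: Nonlinear Elliptic and Parabolic Equations of the Second Order. Reidel (1987).
12. J. Luedtke, S. Ahmed: A sample approximation approach for optimization with probabilistic constraints. SIAM J. Optim. 19 (2008).
13. A. Peña-Ordieres, J. R. Luedtke, A. Wächter: Solving chance-constrained problems via a smooth sample-based nonlinear approximation. SIAM J. Optim. 30 (2020); arXiv:1905.07377.
14. A. Shapiro: Asymptotic analysis of stochastic programs. Ann. Oper. Res. 30 (1991).
15. J. E. Spingarn, R. T. Rockafellar: The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. 4 (1979).
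16. M. Struwe: The existence of surfaces of constant mean curvature with free boundaries. Acta Math. 160 (1988).
17. L. Tian, J. O. Royset: Approximating Rockafellians mitigate distributional perturbations: discontinuous integrands and chance-constrained applications. arXiv:2507.15801 (2025).
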